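# Functional linear regression with truncated log-signatures: sharp approximation rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression of a real response on the log-signature of a time-augmented path of bounded length, and determine how much is lost in comparison with the signature. On paths that stay a fixed distance away from straight lines, the best linear reconstruction of the whole signature from the log-signature truncated at order $N$ has error $e^{-\Theta(N)}$. The upper bound does not depend on the dimension. On such paths, the log-signature of order $Cm\log m$ approximates every functional bounded by one as well as the signature of order $m$ does, up to an error $1/m!$, and the order $m\log m$ is optimal for this statement. On a full ball of Lipschitz paths the worst-case rate is only polynomial, even for signature models that vanish on straight lines. Finally, for bounded responses and paths separated from straight lines, a Ridge estimator on log-signatures with a data-driven order learns every signature linear model at rate $n^{-1+o(1)}$.

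## 1. Introduction

In functional regression, a real response $Y$ is predicted from a curve $X:[0,1]\to\mathbb R^d$, such as the recordings of several sensors over one period. The signature linear model, introduced by Levin et al. [10] and analysed by Fermanian [6], regresses $Y$ on the iterated integrals of $X$ up to an order $m$. It captures nonlinear effects and interactions between coordinates, but it has about $d^m$ coefficients. Fermanian identifies this growth as the main weakness of the model, and proposes the log-signature as one possible remedy.

The truncated log-signature holds the same information as the truncated signature, with about $m$ times fewer coordinates. However, the map from the former to the latter is an exponential, which a linear model has no evident way to compute. The log-signature is therefore commonly described as lacking the linear approximation property [11, 14, 15]. There is a simple obstruction: the log-signature of a straight line is its increment, so a linear model on log-signatures is affine on straight lines. This obstruction leaves the quantitative question open. For curved paths, which order of the log-signature replaces order $m$ of the signature, and how many more observations does it require?

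In this article we answer both parts for time-augmented paths of bounded length that are separated from straight lines. The required order is $m\log m$, up to constants, at the accuracy $1/m!$ that is natural for signature truncation. The cost in observations is smaller than any power of the sample size. Both facts come from an explicit linear map that reconstructs the signature from the truncated log-signature with exponentially small error.

Rates for methods based on the signature itself have recently been obtained by Horvath et al. [9], Abi Jaber et al. [1], and Bayer and Kellermann [2]. We know of no such rate for linear functions of the log-signature. The work closest to our method concerns the radius of convergence of the log-signature of a single path. Lyons and Sidorova [13] studied it through matrix developments. Boedihardjo et al. [3] showed that, if this radius is infinite, certain Fourier-type integrals of the path must vanish, because they multiply poles of the developed logarithm. See also Friz et al. [7] and Boguslavskaya [4]. We take from [3, 13] the idea of examining these poles. We then construct developments whose residues contain the whole truncated signature, and we extract the residues from finitely many coordinates, uniformly over paths.

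Section 2 fixes the framework and Section 3 defines the model and its estimator. The results are stated in Section 4 and discussed in Section 5. All proofs are gathered in Section 6.

## 2. Mathematical framework

### 2.1. Signatures and log-signatures

Let $d\ge2$. Unless otherwise stated, a path is a continuous map $X:[0,1]\to\mathbb R^d$ of bounded variation, with $X_0=0$ and last coordinate $X^d_t=t$. For $K\ge1$, let $\mathcal X_K$ be the set of paths whose Euclidean length $\|X\|_{TV}$ is at most $K$.

For a word $w=(w_1,\dots,w_j)$ on $\{1,\dots,d\}$, of length $|w|=j$, set
$$S^w(X)=\int_{0<t_1<\dots<t_j<1}dX^{w_1}_{t_1}\cdots dX^{w_j}_{t_j}.$$
The signature $S(X)$ is the tensor series with these coefficients and constant term $1$. Its truncation $S^m(X)$ has $s_d(m)=\sum_{j\le m}d^j$ coordinates. The Euclidean norm of a family of coefficients is written $\|\cdot\|$, and $e_1,\dots,e_d$ is the canonical basis of $\mathbb R^d$.

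We use the following classical facts [12]. The signature is invariant under reparametrization and turns concatenation into the tensor product. On $\mathcal X_K$, its $j$th level has norm at most $K^j/j!$. A product $S^vS^w$ is a linear combination of coordinates of order $|v|+|w|$.

The log-signature $L(X)=\log S(X)$ has coordinates
$$L^w(X)=\sum_{r\ge1}\frac{(-1)^{r-1}}r\sum_{w=v_1\cdots v_r}S^{v_1}(X)\cdots S^{v_r}(X),\tag{1}$$
where the inner sum is over factorizations into nonempty words. Thus $L^w$ is a linear combination of signature coordinates of order $|w|$. The truncation $L^N(X)=(L^w(X))_{1\le|w|\le N}$ lies in the space of Lie polynomials of degree at most $N$, whose dimension is of order $d^N/N$ [16].

### 2.2. Distance to straight lines

A straight line is a path of the form $X_t=tX_1$. For any path, let $Z_t=X_t-tX_1$ and $\bar Z=\int_0^1Z_t\,dt$, and define
$$\delta(X)=\Big(\int_0^1\|Z_t-\bar Z\|^2dt\Big)^{1/2}.$$
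This quantity vanishes exactly on straight lines. For $0<\delta\le1$, put
$$\mathcal X_{K,\delta}=\{X\in\mathcal X_K:\ \delta(X)\ge\delta\}.$$
We call $(K,\delta)$ *nondegenerate* if some path $X^\circ$ satisfies $\|X^\circ\|_{TV}<K$ and $\delta(X^\circ)>\delta$.

## 3. The log-signature linear model

### 3.1. Presentation of the model

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $f^*(X)=\mathbb E[Y\mid X]$. We approximate $f^*$ by functions $b+\langle\ell,L^N(X)\rangle$. To compare them with signature models on a set of paths $\mathcal X$, define
$$E^{\rm sig}_m(f)=\inf_\beta\sup_{X\in\mathcal X}|f(X)-\langle\beta,S^m(X)\rangle|,\qquad
E^{\log}_N(f)=\inf_{b,\ell}\sup_{X\in\mathcal X}|f(X)-b-\langle\ell,L^N(X)\rangle|.$$
Let $\mathcal B=\{\langle\beta,S(\cdot)\rangle:\|\beta\|\le1\}$ be the unit ball of signature models, of finite or infinite order.

The statistical results use the following assumptions.

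- $(H_K)$ Almost surely, $X\in\mathcal X_K$ and $|Y|\le K_Y$.
- $(H_\alpha)$ We have $f^*=\langle\beta^*,S(\cdot)\rangle$ with $\|\beta^*\|\le\alpha$.
- $(H_\delta)$ Almost surely, $\delta(X)\ge\delta$, where $0<\delta\le1$.

The first two are those of [6], except that the order of $\beta^*$ may be infinite. The third can be enforced at the cost of one more coordinate: if some coordinate of $X$ is $t\mapsto t^2$, then $\delta(X)^2\ge1/180$.

### 3.2. Estimating the truncation order

Let
$$\mathcal F_N=\{b+\langle\ell,L^N(\cdot)\rangle:\ b^2+\|\ell\|^2\le e^{2N}\}.$$
Split the sample into two halves. For $1\le N\le\lceil(\log n)^2\rceil$, minimize the squared loss over $\mathcal F_N$ on the first half. As in [6], this is Ridge regression in constrained form. Let $\widehat f_N$ be the minimizer clipped to $[-K_Y,K_Y]$. Choose $\widehat N$ by minimizing the squared loss of $\widehat f_N$ on the second half, and set $\widehat f=\widehat f_{\widehat N}$. The procedure does not use $K$, $\alpha$ or $\delta$.

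## 4. Performance bounds

Our main result gives the rate at which the signature can be recovered linearly from the log-signature.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. For all $d\ge2$, $K\ge1$, $0<\delta\le1$ and $N\ge1$, there is a linear map $R_N$, of operator norm at most $(CdK^2/\delta^2)^N$, such that*
$$\sup_{X\in\mathcal X_{K,\delta}}\|S(X)-R_NL^N(X)\|\le\varepsilon_N:=9e^{3K}\exp\big(-c(\delta/K)^8N\big).\tag{2}$$
*Conversely, if $(K,\delta)$ is nondegenerate, there is $C'=C'(d,K,\delta)$ such that, on $\mathcal X_{K,\delta}$,*
$$E_N^{\log}(S^{(1,1)})\ge e^{-C'N}\qquad\text{for all }N\ge1.\tag{3}$$

It leads to a comparison of the two models for arbitrary targets.

**Theorem 2.** *Let $(K,\delta)$ be nondegenerate and $\mathcal X=\mathcal X_{K,\delta}$. There is $C=C(d,K,\delta)$ such that, for every bounded $f:\mathcal X\to\mathbb R$, every $m\ge2$ and every $N\ge Cm\log m$,*
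$$E_N^{\rm sig}(f)\le E_N^{\log}(f)\le E_m^{\rm sig}(f)+\frac{\|f\|_\infty}{m!}.\tag{4}$$
*The order $m\log m$ cannot be replaced by $o(m\log m)$. Moreover, as $m,N\to\infty$,*
$$\sup_{f\in\mathcal B}E^{\rm sig}_m(f)=e^{-m\log m+O(m)},\qquad\sup_{f\in\mathcal B}E^{\log}_N(f)=e^{-\Theta(N)}.\tag{5}$$

These statements have three consequences.

- The order needed for accuracy $\varepsilon$ in (2) is $O(\log(1/\varepsilon))$, with a constant that does not depend on $d$.
- No regularity of $f$ is assumed in (4). Any uniform rate $m^{-a}$ for signatures on $\mathcal X_{K,\delta}$ gives the rate $(\log N/N)^a$ for log-signatures.
- At equal worst-case accuracy over $\mathcal B$, the truncated log-signature is the larger representation. For fixed $d$, matching a truncated signature with $M$ coordinates takes a truncated log-signature with $M^{\Theta(\log\log M)}$ coordinates.

One might expect the separation from straight lines to be unnecessary when the target vanishes on them. In fact exponential convergence is then lost.

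**Theorem 3.** *Let $K>1$, let $\mathcal X$ be the set of all $K$-Lipschitz paths, and let $\mathcal B_0$ consist of the functions in $\mathcal B$ that vanish on the straight lines of $\mathcal X$. There are $c,C>0$, depending on $K$, such that for all $N\ge2$,*
$$cN^{-4}\le\sup_{f\in\mathcal B_0}E^{\log}_N(f)\le C\Big(\frac{\log N}N\Big)^{1/12}.$$

We turn to estimation. By (5), a worst-case uniform error of $n^{-1/2}$ requires an order proportional to $\log n$. The model then has polynomially many coefficients in $n$, possibly far more than $n$. This does not affect the exponent of the risk.

**Theorem 4.** *Assume $(H_K)$, and let $X$ be independent of the sample.*

*(i) Under $(H_\alpha)$ and $(H_\delta)$, for every $\varepsilon>0$ there is $C=C(d,K,K_Y,\alpha,\delta,\varepsilon)$ such that, for all $n\ge2$,*
$$\mathbb E\big(\widehat f(X)-f^*(X)\big)^2\le Cn^{-1+\varepsilon}.$$

*(ii) If we only assume that $X$ is almost surely not a straight line, the risk tends to zero for every regression function $f^*$.*

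The exponent $-1$ cannot be improved, since $(H_\alpha)$ allows unknown constant functions. For comparison, the bound proved in [6] for the signature estimator is $O(n^{-1/2})$.

## 5. Conclusion and perspectives

Away from straight lines, a linear model on log-signatures reproduces the approximation rates of the signature, with a logarithmic increase of the truncation order. It also learns signature models without losing a power of $n$. It does not remove the exponential size noted in [6]: at equal worst-case accuracy it needs more coordinates.

Several questions remain. The exponent $8$ in Theorem 1 and the exponents in Theorem 3 are not claimed to be sharp. The factor $\log m$ is proved necessary at accuracy $1/m!$, and we do not know whether it is necessary at a fixed accuracy. Our constants are large, so the results do not rank the two models at the small orders used in practice. Rates for rough covariates, or without time augmentation, are not treated here.

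## 6. Proofs

The letters $c,C$ denote positive constants that may change from line to line. They are universal in Section 6.1.

### 6.1. Proof of the upper bound in Theorem 1

For integers $h,q\ge1$ and $X\in\mathcal X_K$, set
$$c_h(X)=\int_0^1e^{-2\pi iht}dX_t\in\mathbb C^d,\qquad G(X)=\frac1{qK^2}\sum_{h=1}^q\|c_h(X)\|^2.$$
Since $\|c_h\|\le K$, we have $0\le G\le1$. The main step is the following statement.

**Proposition 1.** *There is a universal $C_0$ such that, for all integers $q\ge K$, $s\ge1$ and $N\ge C_0q^2s$, some linear map $R$ with $\|R\|\le(Cqd)^N$ satisfies*
$$\sup_{X\in\mathcal X_K}\big\|RL^N(X)-\big(1-(1-G(X))^s\big)S^s(X)\big\|\le e^{-s}.$$

We construct a linear differential equation driven by $X$. Lemma 1 shows that a logarithm of its solution is almost linear in $L^N(X)$. Lemma 2 extracts from this logarithm the terms that make up $G^{r+1}S^s$.

**Construction.** Fix $0\le r<s$ and $1\le h\le q$. Put $k=3s$ and $\eta=1/(12q)$. For complex numbers $\zeta,u$ with $|\zeta|=1$ and $|u|=\eta$, let
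$$\lambda=2\pi i+4\eta\zeta,\qquad z=\frac{\eta\zeta}{2k},\qquad\mu=2\pi ih+u.$$
Operators act on the right of vectors. If $\rho$ is a linear map from $\mathbb R^d$ to operators, its *development* is the value at time $1$ of the solution of $dM_t=M_t\rho(dX_t)$, $M_0=I$. It equals $\sum_wS^w(X)\rho(w)$, where $\rho(w)=\rho(e_{w_1})\cdots\rho(e_{w_j})$.

We use two graded Hilbert spaces, with degree operators $D'$ and $D''$.

- Let $V'=\bigoplus_{j=0}^s(\mathbb C^d)^{\otimes j}$. The operator $B'(x)$ maps $v$ to $v\otimes x$, and is zero on the top layer.
- Let $V''=\bigoplus_{j=0}^{2r+1}V''_j$, where $V''_j=\mathbb C$ for even $j$ and $V''_j=(\mathbb C^d)^q$ for odd $j$. The operator $B''(x)$ is zero on the top layer and maps every other layer to the next, by
$$y\mapsto q^{-1/2}(yx,\dots,yx)\qquad\text{or}\qquad(y_1,\dots,y_q)\mapsto q^{-1/2}\sum_\nu y_\nu\cdot x.$$
The dot is the bilinear product. The frequency operator $F$ is $0$ on even layers, and is multiplication by $\nu$ on the $\nu$th copy of $\mathbb C^d$ in odd layers.

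Both $B'(x)$ and $B''(x)$ have norm at most $\|x\|$. Let $M'$ and $M''$ be the developments of
$$B'(x)+x^dzD'\qquad\text{and}\qquad B''(x)+x^d(\lambda F+zD''),$$
where $x^d$ is the time coordinate of $x$.

On $V=V'\otimes V''$, let $D$ be the total degree, which is at most $k$. Put $B=B'\otimes I+I\otimes B''$ and $A=\lambda(I\otimes F)+zD$. The development of $B(x)+x^dA$ is $M=M'\otimes M''$. Define
$$Q=M'\otimes(M''-I)^{2r+1},\qquad T=e^{zD'}\otimes(e^{\lambda F+zD''}-I)^{2r+1}.$$
Then $Q$ commutes with $M$, and $Q-T$ strictly raises the degree. The operator $T$ is diagonal and does not depend on $X$. Since $4\eta q+\eta/2\le1/2$, we have $\|T\|\le2$.

Finally, let $W=V\oplus(V\otimes\mathbb C^d)$, with the degree on the second summand shifted up by one. Give it the norm $\|v\|+\|U\|_*$, where $\|\cdot\|_*$ is the projective tensor norm. This choice keeps the estimates free of $d$. Define
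$$\Omega=(A+\mu I)\oplus(A\otimes I),\qquad(v,U)\mathbf B(x)=\big(vB(x),\ vT\otimes x+U(B(x)\otimes I)\big).$$
The operator $\mathbf B(x)$ raises the degree by one and has norm at most $4\|x\|$. Also $\|\Omega\|\le Cq$. For $\theta\in\mathbb C$, let $\mathbf M(\theta)$ be the development of $\rho_\theta(x)=\mathbf B(x)+\theta x^d\Omega$. It is entire in $\theta$, and Gronwall's inequality gives
$$\|\mathbf M(\theta)\|\le e^{4K+Cq|\theta|}.\tag{6}$$

**The eigenvalues.** For a triple of integers $a=(\epsilon,\nu,j)$, put $\omega_a=\epsilon\mu+\nu\lambda+jz$. The eigenvalues of $\Omega$ are among the $\omega_a$ with
$$a\in\mathcal A=\{0,1\}\times\{0,\dots,q\}\times\{0,\dots,k\},$$
and the index $a$ occurs only in degree $j+1-\epsilon$.

Let $\mathcal D$ be the set of nonzero differences of elements of $\mathcal A$, so that $|\mathcal D|\le Cqs$. For $a=(\epsilon,\nu,j)\in\mathcal D$, write
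$$\omega_a=2\pi i(\epsilon h+\nu)+\omega'_a,\qquad\omega'_a=\epsilon u+4\eta\nu\zeta+jz.$$
We have $|\omega'_a|\le1/2$. If $(\epsilon,\nu)\ne(0,0)$, then $|\omega'_a|\ge\eta/2$. Otherwise $|\omega'_a|=|j|\eta/(2k)$. Hence
$$|\omega'_a|\le|\omega_a|\le Cq,\qquad|e^{\omega_a}-1|\ge\frac{|\omega'_a|}2,\qquad
\prod_{a\in\mathcal D}\frac1{|\omega'_a|}\le\Big(\frac2\eta\Big)^{|\mathcal D|}\Big(\frac{k^k}{k!}\Big)^2\le e^{Cq^2s}.\tag{7}$$
The last bound also holds for every subproduct, because each factor exceeds one. In particular the numbers $e^{\omega_a}$, $a\in\mathcal A$, are distinct.

The operator $\mathbf M(\theta)-e^{\theta\Omega}$ strictly raises the degree. So the product of the factors $\mathbf M(\theta)-e^{\theta\omega_a}I$ over the indices of a given degree $j$ maps vectors of degree at least $j$ to vectors of degree at least $j+1$. The product over all $a\in\mathcal A$ is therefore zero. When the $e^{\theta\omega_a}$ are distinct, $\mathbf M(\theta)$ is thus diagonalizable, and Lagrange's formula defines its logarithm
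$$\Phi(\theta)=\sum_{a\in\mathcal A}\theta\omega_a\prod_{b\in\mathcal A,\ b\ne a}\frac{\mathbf M(\theta)-e^{\theta\omega_b}I}{e^{\theta\omega_a}-e^{\theta\omega_b}}.\tag{8}$$
This is a meromorphic function of $\theta$.

**Lemma 1.** *For $N\ge k+1$, there are operators $H_w$, independent of $X$ and continuous in $(u,\zeta)$, such that $\|H_w\|\le e^{Cq^2s}(Cq)^N$ and, for all $X\in\mathcal X_K$,*
$$\Big\|\Phi(1)-\sum_{1\le|w|\le N}L^w(X)H_w\Big\|\le e^{Cq^2s}2^{-N}.$$

*Proof.* A nonzero term in the expansion of $\rho_\theta(w)$ contains at most $k+1$ factors $\mathbf B$. Thus the polynomial $\rho_\theta(w)$ has no term of degree below $|w|-k-1$. It follows that $w\mapsto\rho_\theta(w)$ extends to an algebra homomorphism from tensor series to formal power series in $\theta$. It sends $S(X)$ to the Taylor series of $\mathbf M$.

Since $(\mathbf M(0)-I)^{k+2}=0$, the series $\sum_{l\ge1}(-1)^{l-1}(\mathbf M(\theta)-I)^l/l$ converges uniformly near $0$. By diagonalization, its sum is $\Phi(\theta)$ for small $\theta\ne0$. Hence $\Phi$ is holomorphic at $0$. Taking Taylor coefficients term by term shows that its Taylor series is
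$$\sum_wL^w(X)\rho_\theta(w).\tag{9}$$
The coefficients of order at most $J=N-k-1$ involve only words with $|w|\le N$.

We now remove the poles. Let $e(x)=(e^x-1)/x$, which is entire with $|e(x)|\le e^{|x|}$. Put
$$\Delta(\theta)=\prod_{a\in\mathcal D}e(\theta\omega_a).$$
This function does not depend on $X$, and (7) gives $|\Delta(1)|^{-1}\le e^{Cq^2s}$. Each denominator in (8) can be written
$$e^{\theta\omega_a}-e^{\theta\omega_b}=\theta\,\omega_{a-b}\,e^{\theta\omega_b}\,e(\theta\omega_{a-b}).$$
For fixed $a$, the indices $a-b$ are distinct elements of $\mathcal D$, so $\Delta$ cancels all the factors $e(\theta\omega_{a-b})$. Thus $\Delta\Phi$ is holomorphic away from $0$, and therefore entire.

On $|\theta|=2$, each summand of $\Delta\Phi$ is the product of $\prod_{b\ne a}\omega_{a-b}^{-1}$ and at most $Cqs$ further factors. By (6) and $K\le q$, each further factor has norm at most $e^{Cq}$. With (7), we obtain $\|\Delta\Phi\|\le e^{Cq^2s}$ on this circle. By Cauchy's estimates, the Taylor polynomial of $\Delta\Phi$ of degree $J$ has error at most $e^{Cq^2s}2^{-J}$ at $\theta=1$.

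Define $H_w$ as the Taylor polynomial of degree $J$ of $\Delta(\theta)\rho_\theta(w)/\Delta(1)$, evaluated at $1$. The error bound follows from (9). The bound on $H_w$ follows from Cauchy's estimates on the same circle, where $\|\rho_\theta(w)\|\le(Cq)^{|w|}$. ∎

Let $\Phi^1,\dots,\Phi^d$ be the operators on $V$ that form the block of $\Phi(1)$ from $V$ to $V\otimes\mathbb C^d$. Set
$$\Psi(u)=\prod_{l=1}^k\Big(1-\frac{u^2}{l^2z^2}\Big).$$
On $|u|=\eta$, we have $|\Psi(u)|\le\prod_{l\le k}(5k^2/l^2)\le C^s$.

**Lemma 2.** *For $|\zeta|=1$ and $1\le p\le d$,*
$$\frac1{2\pi i}\oint_{|u|=\eta}\Psi(u)\,\Phi^p\,du=2\pi ih\,\overline{c_h^p(X)}\,Q.\tag{10}$$

*Proof.* In this proof, $a$ and $b$ range over the elements of $\mathcal A$ with first entry $0$. Write $M=\sum_ae^{\omega_a}P_a$, where the $P_a$ are the spectral projectors, some of which may be zero. Put $\xi=\sum_a\omega_aP_a$. None of $M$, $P_a$, $Q$, $T$ depends on $u$.

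The diagonal blocks of $\mathbf M(1)$ are $e^\mu M$ and $M\otimes I$. By variation of constants, its off-diagonal block has components
$$\Gamma^p(u)=\int_0^1e^{\mu t}M_{0,t}\,T\,M_{t,1}\,dX^p_t,$$
where $M_{t,t'}$ is the development on $V$ over $[t,t']$. These components are entire in $u$.

The operator $\Phi(1)$ is a polynomial in $\mathbf M(1)$, with diagonal blocks $\mu I+\xi$ and $\xi\otimes I$. Since it commutes with $\mathbf M(1)$,
$$(\mu I+\xi)\Gamma^p+\Phi^pM=e^\mu M\Phi^p+\Gamma^p\xi.$$
Multiplying by $P_a$ on the left and $P_b$ on the right, and summing, gives
$$\Phi^p=\sum_{a,b}\frac{\mu+\omega_a-\omega_b}{e^{\mu+\omega_a}-e^{\omega_b}}\,P_a\Gamma^p(u)P_b.$$
The right side is meromorphic in $u$. If $a$ and $b$ have different frequencies, their term has no pole in $|u|\le\eta$. Otherwise its only possible pole in this disc is simple and lies at $u=lz$, where $l$ is the degree of $b$ minus that of $a$. The factor $\Psi$ cancels the poles with $l\ne0$. The left side of (10) therefore equals
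$$2\pi ih\sum_ae^{-\omega_a}P_a\Gamma^p(0)P_a.\tag{11}$$

If an operator $U$ strictly raises the degree, then $P_aUP_a=0$. Indeed, suppose that $a$ has degree $j$ in $V$. The eigenvalue $e^{\omega_a}$ occurs in no other degree. So the range of $P_a$ consists of vectors of degree at least $j$, and $P_a$ vanishes on vectors of degree greater than $j$.

The degree-preserving part of $\Gamma^p(0)$ is
$$\int_0^1e^{2\pi iht}e^{tA}Te^{(1-t)A}dX^p_t=\overline{c_h^p}\,Te^A.$$
This is also the degree-preserving part of $\overline{c_h^p}\,QM$. We may thus replace $\Gamma^p(0)$ by $\overline{c_h^p}\,QM$ in (11). Since $Q$ commutes with every $P_a$, the sum becomes $2\pi ih\,\overline{c_h^p}\,Q$. ∎

*Proof of Proposition 1.* The operator $Q$ is entire in $\zeta$. Averaging (10) over $|\zeta|=1$ therefore replaces $Q$ by its value $Q_0$ at $\lambda=2\pi i$, $z=0$.

At these values, $M'$ maps the vector $1$ to $S^s(X)$, and $M''-I$ strictly raises the degree. The part of $M''-I$ that raises it by exactly one is $\int_0^1e^{2\pi itF}B''(dX_t)e^{2\pi i(1-t)F}$. It acts on even and odd layers respectively by
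$$y\mapsto q^{-1/2}(yc_1,\dots,yc_q),\qquad(y_\nu)_\nu\mapsto q^{-1/2}\sum_\nu y_\nu\cdot\overline{c_\nu}.$$
Only this part contributes to $(M''-I)^{2r+1}$. Hence
$$(1\otimes1)Q_0=q^{-1/2}(K^2G)^r\,S^s(X)\otimes(c_1,\dots,c_q),$$
where the last factor lies in the top layer of $V''$.

Let $\kappa_h:V\otimes\mathbb C^d\to V'$ pair the $h$th copy of $\mathbb C^d$ in that layer with the additional factor $\mathbb C^d$. It has norm at most one for $\|\cdot\|_*$, and
$$\sum_{h=1}^q\kappa_h\big((1\otimes1)Q_0\otimes\overline{c_h}\big)=\sqrt q\,(K^2G)^{r+1}S^s(X).$$
Thus $G^{r+1}S^s(X)$ is obtained from the operators $\Phi(1)$ by linear operations that do not depend on $X$. These operations multiply a uniform error by at most $qC^s$.

Now use
$$1-(1-G)^s=\sum_{r=0}^{s-1}(-1)^r\binom s{r+1}G^{r+1},$$
and replace each $\Phi(1)$ by its approximation from Lemma 1. This defines a linear map $R$, with error at most $e^{Cq^2s}2^{-N}$ and with columns of norm at most $e^{Cq^2s}(Cq)^N$. There are at most $2d^N$ columns. Both claims follow when $C_0$ is large enough. Taking real parts makes $R$ real. ∎

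*Proof of (2).* Let $q=\lceil K^2/\delta^2\rceil$, so that $K\le q\le2K^2/\delta^2$. Let $s=\lfloor N/(C_0q^2)\rfloor$. Take $R_N$ from Proposition 1, or $R_N=0$ if $s=0$. Put $\chi=1-(1-G)^s\in[0,1]$. Since $\sum_{j>s}K^j/j!\le e^{eK-s}$,
$$\|R_NL^N(X)-\chi(X)S(X)\|\le2e^{3K-s}\qquad\text{on }\mathcal X_K.$$

Integration by parts gives $c_h=2\pi ih\int_0^1e^{-2\pi iht}Z_t\,dt$. By Parseval's identity,
$$2\pi^2\delta(X)^2=\sum_{h\ge1}\frac{\|c_h\|^2}{h^2}\le qK^2G+\frac{K^2}q.$$
If $\delta(X)\ge\delta$, this gives $G\ge\delta^2/(qK^2)\ge q^{-2}$, and so $1-\chi\le e^{-s/q^2}$. The error in (2) is then at most $3e^{3K-s/q^2}$. As $s/q^2\ge N/(C_0q^4)-1$, we obtain (2) with $c=1/(16C_0)$. ∎

The same estimates give a bound that we use later. For $f=\langle\beta,S(\cdot)\rangle$ and every $X\in\mathcal X_K$,
$$|f(X)-\langle R_N^\top\beta,L^N(X)\rangle|\le\|\beta\|\varepsilon_N+|f(X)|\,\mathbf 1_{\{\delta(X)<\delta\}}.\tag{12}$$

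### 6.2. Proof of the lower bound in Theorem 1

We recall the inequalities of Chebyshev, Bernstein and Markov [5]. Let $p$ be a real polynomial of degree at most $N$ with $|p|\le1$ on $[-1,1]$. Then its coefficient of $x^N$ is at most $2^N$ in absolute value, and $|p(x)|\le(2|x|)^N$ for $|x|\ge1$. Moreover $|p'(0)|\le N$, and $|p'|\le N^2$ on $[-1,1]$.

Let $X^\circ$ be as in Section 2.2, with $Z^\circ_t=X_t^\circ-tX_1^\circ$. Consider the paths
$$X^{x,y}_t=t(X_1^\circ+xe_1)+yZ^\circ_t.$$
For some $0<u<1$, they belong to $\mathcal X_{K,\delta}$ whenever $|x|\le u$ and $|y-1|\le u$.

Let $g=b+\langle\ell,L^N\rangle$ approximate $S^{(1,1)}(X)=(X^1_1)^2/2$ with uniform error $\varepsilon$. Let $p(y)$ be the second difference of $x\mapsto(S^{(1,1)}-g)(X^{x,y})$ at the points $-u,0,u$. It is a polynomial of degree at most $N$, bounded by $4\varepsilon$ on $[1-u,1+u]$. At $y=0$ the paths are straight lines, so $g$ is affine in $x$ and $p(0)=u^2$. Chebyshev's inequality gives $u^2\le4\varepsilon(2/u)^N$. Hence $\varepsilon\ge(u/2)^{N+2}$, which proves (3). ∎

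### 6.3. Proof of Theorem 2

We first bound the coefficients of a bounded signature model.

**Lemma 3.** *There is $C=C(d,K,\delta)$ such that every linear function $P$ of $S^m$, $m\ge1$, with $|P|\le1$ on $\mathcal X_{K,\delta}$ can be written on this set as $\langle\beta,S^m\rangle$ with $\|\beta\|\le(Cm)^m$.*

*Proof.* Multiply each term of order $j$ by $(X^d_1)^{m-j}=1$. This gives $P=\sum_{|w|=m}\beta_wS^w$. Use this formula to extend $P$ to curves without time augmentation. The extension is homogeneous of degree $m$.

Let $H:[0,1]\to\mathbb R^d$ be $1$-Lipschitz with $H_0=0$, and let $|y|\le u<1$. The last coordinate of $X^\circ+yH$ is strictly increasing and ends at some $\tau\in[1-u,1+u]$. Divide the curve by $\tau$ and parametrize it by its last coordinate. The result is a time-augmented path of length at most $(\|X^\circ\|_{TV}+u)/(1-u)$. As $u\to0$, it tends to $X^\circ$ in the supremum norm, uniformly in $H$ and $y$. It therefore lies in $\mathcal X_{K,\delta}$ for a fixed small $u$.

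It follows that $|P(X^\circ+yH)|\le2^m$ for $|y|\le u$. The coefficient of $y^m$ in this polynomial is $P(H)$, so $|P(H)|\le(4/u)^m$.

Given a word $w$ of length $m$, take $H$ piecewise linear with successive increments $\sigma_je_{w_j}/m$, where the $\sigma_j$ are independent uniform signs. Its signature is $\prod_j\exp(\sigma_je_{w_j}/m)$. Hence $\mathbb E[\sigma_1\cdots\sigma_mP(H)]=\beta_w/m^m$. We conclude that $\|\beta\|\le(4m\sqrt d/u)^m$. ∎

The first inequality in (4) follows from (1). For the second, let $P$ be a best approximation of $f$ by linear functions of $S^m$. Then $\|P\|_\infty\le2\|f\|_\infty$. By Lemma 3 and (2),
$$E_N^{\log}(f)\le E_m^{\rm sig}(f)+2\|f\|_\infty(Cm)^m\varepsilon_N.$$
The last term is at most $\|f\|_\infty/m!$ once $N$ exceeds a suitable multiple of $m\log m$.

For optimality, take $f=S^{(1,1)}$, which has $E_m^{\rm sig}(f)=0$. Then (3) and (4) force $e^{-C'N}\le K^2/m!$, so $N\ge cm\log m$ for large $m$.

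The second estimate in (5) follows from (2) and (3). In the first, truncation gives the upper bound $e^KK^{m+1}/(m+1)!$. For the lower bound, take $f=S^{(1,\dots,1)}$ with $m+1$ letters, and restrict it to the paths $X^{x,1}$, $|x|\le u$, of Section 6.2. There $f$ is a polynomial in $x$ of degree $m+1$ with leading coefficient $1/(m+1)!$, while linear functions of $S^m$ have degree at most $m$. Chebyshev's inequality gives $E_m^{\rm sig}(f)\ge(u/2)^{m+1}/(m+1)!$. ∎

### 6.4. Proof of Theorem 3

**Upper bound.** Let $X$ be $K$-Lipschitz and put $a=\|Z-\bar Z\|_\infty$. Since $Z$ is $2K$-Lipschitz, we have $a\le2K$, and $\|Z_t-\bar Z\|\ge a/2$ on an interval of length $a/(4K)$. Thus $a^3\le16K\delta(X)^2$. Also $\|Z\|_\infty\le2a$, because $Z_0=0$.

The paths $X^y_t=tX_1+yZ_t$, $0\le y\le1$, have length at most $K$. Write $S_{t,t'}$ for the signature of $X^y$ over $[t,t']$. Differentiation and integration by parts give
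$$\frac d{dy}S(X^y)=\int_0^1S_{0,t}\otimes dZ_t\otimes S_{t,1}=\int_0^1S_{0,t}\otimes(Z_t\otimes dX^y_t-dX^y_t\otimes Z_t)\otimes S_{t,1}.$$
The norm of this derivative is at most $2Ke^K\|Z\|_\infty$. So every $f\in\mathcal B_0$ satisfies $|f(X)|\le C\delta(X)^{2/3}$.

By (12), $E^{\log}_N(f)\le\varepsilon_N+C\delta^{2/3}$ for every $0<\delta\le1$. For large $N$, take $\delta^8$ to be a sufficiently large constant multiple of $(\log N)/N$. The remaining values of $N$ are covered by $|f|\le e^K$.

**Lower bound.** Let
$$f(X)=X^1_1\int_0^1(t-\tfrac12)\,dX^1_t.$$
This is a linear function of $S^3$ that vanishes on straight lines, so a fixed multiple of it lies in $\mathcal B_0$. Let $g=b+\langle\ell,L^N\rangle$, and consider paths
$$X_t=(xt+y\gamma(t))e_1+te_d,$$
where $\gamma$ is Lipschitz and $\gamma(0)=0$.

By (1), $g$ is a linear function of $S^N$. Its part that is quadratic in $X^1$ therefore has the form $\iint_{t<t'}\kappa(t,t')\,dX^1_tdX^1_{t'}$, with $\kappa$ a polynomial of degree at most $N-2$. Hence the coefficient of $xy$ in $g(X)$ is $\int_0^1\varphi\,d\gamma$, for a polynomial $\varphi$ of degree less than $N$ that does not depend on $\gamma$.

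We claim that $\varphi(0)=\varphi(1)$. Let $\gamma$ decrease linearly to $-1$ on $[0,\tau]$, stay constant, and return linearly to $0$ on $[1-\tau,1]$. As $\tau\to0$, the signature tends to $e^{-ye_1}e^{e_d+xe_1}e^{ye_1}$. Its logarithm is
$$e^{-ye_1}e_d\,e^{ye_1}+xe_1,$$
which has no term in $xy$. Since $\int\varphi\,d\gamma\to\varphi(1)-\varphi(0)$, the claim follows.

Thus $p(t)=\varphi(t)-(t-\frac12)$ satisfies $|p(1)-p(0)|=1$. Markov's inequality gives $\int_0^1|p|\ge1/(16N^2)$. Now choose $\gamma'=\operatorname{sign}p$, and $u>0$ with $1+4u^2\le K^2$. The paths are $K$-Lipschitz for $|x|,|y|\le u$, and the coefficient of $xy$ in $g-f$ is $\int_0^1|p|$. Bernstein's inequality in each variable bounds this coefficient by $(N/u)^2\sup_{\mathcal X}|g-f|$. Hence $E_N^{\log}(f)\ge u^2/(16N^4)$. ∎

### 6.5. Proof of Theorem 4

The classes $\mathcal F_N$ have exponentially many parameters, but their entropy is subexponential. Let $\mathcal H_N$ be the logarithm of the least number of balls of radius $e^{-N}$, in the supremum norm on $\mathcal X_K$, needed to cover $\mathcal F_N$.

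**Lemma 4.** *For every $\varepsilon>0$ there is $C=C(d,K,\varepsilon)$ such that $\mathcal H_N\le Ce^{\varepsilon N}$ for all $N\ge1$.*

*Proof.* Fix $\gamma>0$ and an integer $J\ge3$. By (1), a function in $\mathcal F_N$ is a sum of at most $2(2d)^N$ monomials in signature coordinates. Each has total order at most $N$ and a coefficient bounded by $e^N$.

Call a factor $S^v$ long if $|v|>J$. A long factor satisfies $|S^v|\le(eK/J)^{|v|}$, and every factor satisfies $|S^v|\le K^{|v|}$. The monomials whose long factors have total order above $\gamma N$ therefore contribute at most
$$2(2edK)^N(e/J)^{\gamma N}.$$
This is at most $e^{-N}/2$ for a suitable $J=J(d,K,\gamma)$.

A remaining monomial is determined by the exponents of its short factors and the list of its long factors. So these monomials span a space of dimension at most $2(N+1)^{s_d(J)}(2d)^{\gamma N}$. The retained part of each function lies in a ball of radius $C^N$ in this space. The volume bound for covering that ball at radius $e^{-N}/2$ yields
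$$\mathcal H_N\le CN(N+1)^{s_d(J)}(2d)^{\gamma N}.$$
It remains to choose $\gamma<\varepsilon/\log(2d)$. ∎

The rest is a standard argument for least squares and sample splitting [8]. Write $\|\cdot\|_2$ for the $L^2$ norm under the law of $X$, and $\mathbb P_n$ for the empirical mean over either half of the sample. Put
$$\psi_g=(Y-g(X))^2-(Y-f^*(X))^2,\qquad\text{so that}\quad\mathbb E\psi_g=\|g-f^*\|_2^2.$$
If $|g|\le K_Y$, then $|\psi_g|\le4K_Y^2$ and $\mathbb E\psi_g^2\le16K_Y^2\,\mathbb E\psi_g$. Bernstein's concentration inequality gives $\mathbb P(\mathbb E\psi_g-2\mathbb P_n\psi_g>x)\le e^{-cnx/K_Y^2}$ for $x>0$. For a finite class $\mathcal G$ of such functions, a union bound and integration yield
$$\mathbb E\max_{g\in\mathcal G}\big(\mathbb E\psi_g-2\mathbb P_n\psi_g\big)\le\frac{CK_Y^2(1+\log|\mathcal G|)}n.\tag{13}$$

Apply (13) on the first half to the clipped centres of a cover of $\mathcal F_N$. Replacing a clipped function by its clipped centre changes the loss by at most $4K_Ye^{-N}$. Clipping does not increase the loss, so $\mathbb P_n\psi_{\widehat f_N}\le\mathbb P_n\psi_g$ for all $g\in\mathcal F_N$. Therefore
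$$\mathbb E\|\widehat f_N-f^*\|_2^2\le2\inf_{g\in\mathcal F_N}\|g-f^*\|_2^2+Ce^{-N}+\frac{C(1+\mathcal H_N)}n.$$
Next apply (13) on the second half to the candidates $\widehat f_N$, conditionally on the first half. For every $N\le\lceil(\log n)^2\rceil$, we get
$$\mathbb E\|\widehat f-f^*\|_2^2\le4\inf_{g\in\mathcal F_N}\|g-f^*\|_2^2+Ce^{-N}+\frac{C(\mathcal H_N+\log n)}n.\tag{14}$$

*(i)* By Theorem 1, some linear function of the log-signature of order $O(\log n)$ approximates $f^*$ within $1/n$ on $\mathcal X_{K,\delta}$, with a coefficient vector of norm $n^{O(1)}$. It belongs to $\mathcal F_N$ for $N=\lceil a\log n\rceil$, where $a\ge1$ depends only on $d,K,\delta,\alpha$. This order is among the candidates for large $n$. Lemma 4 gives $\mathcal H_N\le Cn^\varepsilon$, and (14) proves the claim. Small values of $n$ are covered by the bound $4K_Y^2$ on the risk.

*(ii)* Finite linear combinations of signature coordinates form an algebra of bounded functions on $\mathcal X_K$. This algebra contains the constants and the moments $\int_0^1t^jX^p_t\,dt$. Each $X_t^p$ is a pointwise limit of linear combinations of these moments, so the algebra generates the Borel $\sigma$-field. By the monotone class theorem, it is dense in $L^2$.

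Apply (12) to any element of the algebra, letting first $N\to\infty$ and then $\delta\to0$. Since $\mathbb P(\delta(X)=0)=0$, this element lies in the $L^2$ closure of $\bigcup_N\mathcal F_N$. The classes $\mathcal F_N$ are increasing, so $\inf_{g\in\mathcal F_N}\|g-f^*\|_2\to0$. Letting $n\to\infty$ and then $N\to\infty$ in (14) completes the proof. ∎
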